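# A DIMENSION FREE FINITENESS PRINCIPLE FOR VARYING COEFFICIENT REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive weights smoothing, like most methods for varying coefficient regression, rests on weighted least squares, and its theory needs a regular design. We study pointwise estimation without such a condition. The design is fixed, the index variable lies in any metric space, and the $p$ regressors are arbitrary. Each coefficient has its own known Hölder constant and exponent, the exponents being either all below one or all equal to one. Up to a factor depending only on $p$ and the exponents, the minimax risk is attained by an average of linear estimates, each of which uses at most $2^p-1$ observations and has by itself a bias of at most the minimax order. The number $2^p-1$ is exact. This principle yields the minimax accuracy on every design when the errors are independent with bounded variance and up to $k$ responses are arbitrary. Here the bounds agree up to constant factors in the accuracy and in $k$, and the estimate takes time exponential in $k$. In contrast, already for $p=2$, local polynomial least squares of any given degree can be inconsistent for all nonrandom weights while the minimax risk decays polynomially.

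2020 *Mathematics Subject Classification.* 62G08, 62G35, 54C65.

*Key words and phrases.* varying coefficients; leverage; finiteness principle; minimax estimation; outliers.

## 1. Introduction

Polzehl and Spokoiny (2003), abbreviated PS2003 below, extended adaptive weights smoothing (AWS) to regression with varying coefficients. They sought a method that adapts to the design, is indifferent to the dimension, and is not misled by observations from another region of the model. Every estimate in their procedure is a weighted least squares fit. Two difficulties appear once there is more than one regressor. A single observation of high leverage can decide the fit, which PS2003 counter by a heuristic extension penalty. Also, their accuracy bounds need a regularity condition on the local design, their assumption (A6). Behind both lies one question. How accurately can the coefficients be estimated at a point from the design at hand, and what kind of local modeling attains this accuracy?

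We answer this question for Hölder coefficients on any metric space, with exponents that are all below one or all equal to one. Weights on single observations are not enough (Theorem 4.1). It is enough to put weights on estimates built from at most $2^p-1$ observations, each with a small bias of its own (Theorems 5.1 and 5.2), and this number cannot be lowered (Theorem 4.2). No constant depends on the design, the sample size or the dimension.

The weights can be chosen so that no observation is used too often. This allows us to treat errors with only two moments, together with $k$ responses that do not follow the model and may sit at the points of greatest leverage. The minimax accuracy is then given by a truncated modulus of continuity, up to constant factors in the accuracy and in $k$ (Theorem 5.4).

The usual theory of varying coefficient models assumes well conditioned regressors, see Fan and Zhang (1999), Lee, Mammen and Park (2012) and Klopp and Pensky (2015). The later analyses of AWS by Polzehl and Spokoiny (2006) and Becker and Mathé (2013) concentrate on local constant models. For Gaussian errors and $k=0$, Donoho (1994) expresses the minimax risk over any convex class through a modulus of continuity, and Armstrong and Kolesár (2021) apply this to Lipschitz classes and matching. For $k=0$, our contribution is therefore the structure of the optimal estimate rather than the value of the risk. For $k\ge1$ the problem is not convex and linear estimates break down.

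Finiteness principles come from Whitney's extension problem, see Fefferman (2005), Fefferman, Israel and Luli (2016) and Fefferman and Shvartsman (2018). Fefferman and Klartag (2009) use them to discard outliers from data with deterministic tolerances. For equal exponents, our deterministic Theorem 5.1 follows from the Lipschitz selection theorem of Shvartsman (2001), whose finiteness number is known to be sharp. For different exponents it is, to our knowledge, new, and we prove it directly. We know of no earlier version of Theorem 5.2, or of Theorem 5.4 with $k\ge1$.

Section 2 introduces the model and Section 3 the procedure. Section 4 examines two designs. The main results are in Section 5, and the longer proofs are collected in the Appendix.

## 2. Local modeling by elemental estimates

**2.1. The model.** Let $(\mathcal X,\rho)$ be a metric space. The design consists of fixed points $X_i\in\mathcal X$ and fixed vectors $\Psi_i\in\mathbb R^p$, and

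$$Y_i=\Psi_i^\top\theta(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

The target is $\vartheta=u^\top\theta(x)$ for given $x\in\mathcal X$ and $u\ne0$. Nothing is assumed about the design. In particular, $\Psi_i$ may be a function of $X_i$, as in PS2003. Our assumptions are the following.

**(A1)** The errors are independent, with $E\varepsilon_i=0$ and $E\varepsilon_i^2\le\sigma^2$, where $\sigma>0$.

**(A2)** The function $\theta$ belongs to the class $\Theta$ defined by

$$|\theta_m(y)-\theta_m(z)|\le L_m\,\rho(y,z)^{s_m},\qquad y,z\in\mathcal X,\quad m=1,\dots,p.$$

Here $L_m\ge0$, and either all $s_m\in(0,1)$ or all $s_m=1$.

**(A3)** At most $k$ responses are replaced by arbitrary values before they are observed. The replacement may depend on $\theta$ and on the errors.

A coefficient with $L_m=0$ is constant, so parametric and partially linear models are included. By McShane's extension theorem, it suffices to define members of $\Theta$ on $\{x,X_1,\dots,X_n\}$.

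**2.2. The modulus.** For $K>0$ define

$$\omega(K)=\sup\Big\{u^\top g(x):\ g\in\Theta,\ \sum_{i=1}^n\min\big\{\sigma^{-2}(\Psi_i^\top g(X_i))^2,\,1\big\}\le K\Big\}.$$

Small constant functions show that $\omega(K)\in(0,\infty]$. For $K<1$ the truncation is inactive and we recover Donoho's modulus. For $K\ge1$ it prevents any observation, however informative, from counting for more than one unit.

For example, take $p=1$, $\Psi_i=L_1=\sigma=1$ and a regular grid in $[0,1]^d$. The extremal functions are $(z-\rho(x,\cdot)^{s_1})_+$, and $\omega(K)$ has the familiar order $(K/n)^{s_1/(2s_1+d)}$ when $K\ge1/2$ and $K/n$ is small.

**2.3. Elemental estimates.** We identify the linear estimate $a^\top Y$ with $a\in\mathbb R^n$. Its worst bias under (2.1) is

$$b(a)=\sup_{g\in\Theta}\Big|\sum_i a_i\Psi_i^\top g(X_i)-u^\top g(x)\Big|.$$

Under (A2) this is finite exactly when $\sum_i a_i\Psi_i=u$. Put

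$$N=2^p-1,$$

and call $a$ *elemental* if it has at most $N$ nonzero entries.

By a formula of Jacobi (1841), weighted least squares is a convex combination of exact fits to $p$ observations. The larger number $N$ arises from repeated differencing. One observation measures one combination of the coefficients. A close pair can cancel that combination and expose a second, a pair of such pairs can expose a third, and so on. This takes $1+2+\dots+2^{p-1}=N$ observations in all.

## 3. Weighting the elemental estimates

**3.1. Balanced weights.** Let $\pi$ be a finitely supported probability distribution on elemental estimates, and put $\mu_i=E_\pi|a_i|$. We call $\pi$ *$(r,K)$-balanced* if

$$b(a)\le r\quad\pi\text{-a.s.},\qquad \sigma^2\sum_i\mu_i^2\le\frac{4r^2}{K},\qquad \max_i\,\pi(a_i\ne0)\le\frac{3N}{K}. \tag{3.1}$$

The first condition controls the bias and the second the noise. The third limits how often an observation is used, and takes over the role of the extension penalty of PS2003.

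**3.2. Formal description of the procedure.**

**1. Initialization.** Put $K=1/2$ if $k=0$, and $K=72Nk$ if $k\ge1$.

**2. Weights.** Find $(r,K)$-balanced weights $\pi$ with a small $r$. Theorem 5.2 provides them with $r=A\omega(K)$, where $A$ is a constant. We suppose that $r$ is no larger than this.

**3. Estimation.** For $O\subset\{1,\dots,n\}$ define

$$T_O=E_\pi\big[a^\top Y\ \big|\ a_i=0\text{ for all }i\in O\big].$$

The estimate is

$$\widehat\vartheta=\min_{|O|\le6k}\ \max_{|O'|\le6k}\ T_{O\cup O'}. \tag{3.2}$$

By (3.1), each conditioning event in (3.2) has probability at least $1/2$. For $k=0$ the estimate is the average $E_\pi a^\top Y$.

**3.3. Parameters and computation.** The procedure uses $\sigma$, $k$ and $\Theta$. The weights do not depend on the responses. Estimates with the same support $S$ can be averaged without harming (3.1). In the variables $\pi_S$ and $\pi_Sa^S$, the conditions are convex for a given $r$, and their number is polynomial in $n$ for fixed $p$. Direct evaluation of (3.2) involves $n^{O(k)}$ sets.

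## 4. Two designs

In this section $\mathcal X=[0,1]$, $\sigma=1$ and $k=0$. Risk means the largest root mean squared error under (A1) and (A2).

**4.1. Weights on single observations.** The local polynomial estimate of degree $\ell$ is $u^\top\widehat P(x)$, where $\widehat P$ minimizes

$$\sum_i w_i\big(Y_i-\Psi_i^\top P(X_i)\big)^2$$

over $\mathbb R^p$-valued polynomials of degree at most $\ell$. We allow any nonrandom weights $w_i\ge0$ for which the minimizer is unique.

**Theorem 4.1.** *Let $p=2$, $L_1=L_2=1$, $\vartheta=\theta_2(x)$ and $\ell\ge0$. For every even $n$ there is a design with bounded regressors on which each such estimate has risk at least $c(\ell)>0$, while the minimax risk is $O(n^{-s_2/((2s_2+1)(4\ell+3))})$.*

*Proof.* Let $n=2n'$ and $\eta=(n')^{-(2\ell+1)/(4\ell+3)}$. At each point $y=j/n'$, $1\le j\le n'$, place two observations with regressors $(1,y^{\ell+1}\pm\eta)^\top$. Their difference, divided by $2\eta$, is unbiased for $\theta_2(y)$. Averaging over a window of length $h$ gives risk $O(h^{s_2}+(n'h\eta^2)^{-1/2})$. Since $n'\eta^2=(n')^{1/(4\ell+3)}$, the upper bound follows.

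A local polynomial estimate has coefficients $a_i=w_i\Psi_i^\top P^*(X_i)$ for some $P^*\ne0$, and it reproduces polynomials. Let $P$ be the positive multiple of $P^*$ whose largest coefficient has modulus one. Then $|P_2|\le\ell+1$ on $[0,1]$. The polynomial $H(y)=P_1(y)+y^{\ell+1}P_2(y)$ also has largest coefficient of modulus one. Reproduction of $P$ gives

$$\sum_i|a_i|\,|H(X_i)\pm\eta P_2(X_i)|=P_2(x)\le\ell+1 .$$

Thus the observations with $|H(X_i)|\ge5(\ell+1)\eta$ contribute at most $1/(4\eta)$ to $\sum|a_i|$. By the Remez inequality, the others lie in $O(1)$ intervals of total length $O(\eta^{1/(2\ell+1)})$, so there are $O(\eta^{-2})$ of them. Therefore

$$\eta\sum_i|a_i|\le\tfrac14+C\|a\|_2 .$$

The function $\theta(y)=(-y^{\ell+1},1)^\top/(\ell+1)$ lies in $\Theta$. It has $\vartheta=1/(\ell+1)$ and $|EY_i|=\eta/(\ell+1)$. For errors of unit variance, either the bias is at least $1/(2\ell+2)$ or the standard deviation is at least $1/(4C)$. □

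**4.2. All $2^p-1$ observations may be needed.**

**Theorem 4.2.** *Suppose that all $L_m>0$. For every $M>0$ there are a target and a design of $N$ observations such that the minimax risk is at most $2N$, while every estimate based on a fixed proper subsample has risk at least $M$. If that estimate is linear, its worst bias is at least $M$.*

*Proof.* Let $0<\epsilon\le1/3$ and $\delta_m=\epsilon^{p+1-m}$. For $w\in\{0,1\}^p$ put

$$X_w=\sum_m w_m\delta_m,\qquad \Psi_{w,m}=\frac{w_1\cdots w_{m-1}}{L_m\delta_m^{s_m}} .$$

Take $x=X_0$ and $u=\Psi_0$, and observe at every $w\ne0$. Consider $a_w=-(-1)^{|w|}$. Its bias is $-\sum_w(-1)^{|w|}\Psi_w^\top\theta(X_w)$, with $w=0$ included. In the $m$th coordinate, pair the strings that differ only in bit $m$. There are $2^{p-m}$ pairs that contribute, each at most one. Hence $b(a)\le N$, and the risk is at most $N+\sqrt N$.

Now omit an observation $w'$. Let $F(0)=1$, $F(w')=-(-1)^{|w'|}$, and $F=0$ elsewhere on the cube. The alternating sum of $F$ vanishes, so its multilinear expansion has no term $w_1\cdots w_p$. Grouping the monomials by their first missing variable gives

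$$F(w)=\sum_{m=1}^p w_1\cdots w_{m-1}\,G_m(w_{m+1},\dots,w_p),\qquad|G_m|\le C(p).$$

Put $\theta_m(X_w)=ML_m\delta_m^{s_m}G_m(w_{m+1},\dots,w_p)$. Points that differ in a bit beyond $m$ are at distance at least $\delta_m/(2\epsilon)$. So $\pm\theta\in\Theta$ for small $\epsilon$. These two functions have targets $\pm M$ and give mean zero to every remaining observation. □

## 5. Main properties of the procedure

From now on $A$ denotes a constant that depends only on $p$ and $s_1,\dots,s_p$.

**5.1. The finiteness principle.** For tolerances $t\in[0,\infty]^n$ define

$$\gamma(t)=\sup\big\{u^\top g(x):\ g\in\Theta,\ |\Psi_i^\top g(X_i)|\le t_i\text{ for all }i\big\}.$$

Convex duality (Rockafellar, 1970, Theorem 20.1) gives, with $\infty\cdot0=0$,

$$\gamma(t)=\min_a\Big\{b(a)+\sum_it_i|a_i|\Big\}. \tag{5.1}$$

**Theorem 5.1.** *Assume (A2). For every design and every $t$ with $\gamma(t)<\infty$, there is an elemental estimate $a$ with*

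$$b(a)+\sum_it_i|a_i|\le A\gamma(t).$$

The proof is in Sections 7.2–7.4. This theorem concerns bounded deterministic errors. Random errors call for averaging, which the next result supplies.

**Theorem 5.2.** *Assume (A2). If $\omega(K)<\infty$, then $(r,K)$-balanced weights exist with $r=A\omega(K)$.*

*Proof.* To each elemental $a$ with $b(a)\le r$ attach the vector $\big((|a_i|)_i,(\mathbf 1(a_i\ne0))_i\big)\in\mathbb R^{2n}$. Let $\mathcal C$ be the convex hull of these vectors plus the nonnegative orthant. Let

$$\mathcal D=\big\{(v,v')\ge0:\ \sigma\|v\|_2\le r\sqrt{2/K},\ \|v'\|_\infty\le2N/K\big\}.$$

The constants in (3.1) are strictly larger than these, so it suffices to show that the closure of $\mathcal C$ meets the compact set $\mathcal D$. By the separation theorem, it is enough to find for all $y,z\in[0,\infty)^n$ an elemental $a$ with $b(a)\le r$ and

$$\sum_iy_i|a_i|+\sum_{i:\,a_i\ne0}z_i\le\frac r\sigma\sqrt{\frac2K}\,\|y\|_2+\frac{2N}K\|z\|_1. \tag{5.2}$$

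Put $t_i=\infty$ when $z_i>2\|z\|_1/K$. There are fewer than $K/2$ such indices. For the others put $t_i=\sigma\sqrt{K/2}\,y_i/\|y\|_2$, with $t_i=0$ if $y=0$. Every $g$ that obeys these tolerances is admissible in $\omega(K)$, so $\gamma(t)\le\omega(K)$.

Theorem 5.1 gives an elemental $a$ with $b(a)+\sum t_i|a_i|\le r$. It vanishes where $t_i=\infty$. Each term on the left of (5.2) is therefore bounded by the corresponding term on the right. □

**5.2. Accuracy of estimation.**

**Theorem 5.3.** *Assume (A1)–(A3), and let $\pi$ be $(r,K)$-balanced, with $K$ as in Section 3.2. If $k=0$, then $E(\widehat\vartheta-\vartheta)^2\le9r^2$. If $k\ge1$, then*

$$P\big(|\widehat\vartheta-\vartheta|>C_0r\big)\le e^{-2k},$$

*where $C_0\ge7$ is an absolute constant.*

For $k=0$ the bias is at most $r$ and the variance at most $8r^2$. The case $k\ge1$ is proved in Section 7.1. A union bound over the deleted sets would lose a factor $\sqrt{\log n}$ even for Gaussian errors. The bounded size of the elemental estimates removes this loss.

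Let $\mathcal R_k$ be the infimum of all $z$ for which some estimate $\widetilde\vartheta$ satisfies $P(|\widetilde\vartheta-\vartheta|>z)\le1/5$ uniformly under (A1)–(A3).

**Theorem 5.4.** *Assume (A1)–(A3). For every metric space, design and target,*

$$\omega(1/2)\le\mathcal R_0\le C_0A\,\omega(1/2),\qquad \omega(k)\le\mathcal R_k\le C_0A\,\omega(72Nk)\quad(k\ge1).$$

*When finite, the upper bounds are attained by the estimate (3.2).*

*Proof.* The upper bounds follow from Theorems 5.2 and 5.3, with Markov's inequality for $k=0$.

For the lower bounds we use two-point error laws, as in Devroye et al. (2016). Let $g$ be admissible in $\omega(\max\{k,1/2\})$, with $z=u^\top g(x)>0$, and put $v_i=\Psi_i^\top g(X_i)/\sigma$. Define independent variables $W_i$ as follows. If $0<|v_i|<1$, then $W_i=\sigma/v_i$ with probability $v_i^2$, and $W_i=0$ otherwise. In the remaining cases $W_i=\sigma v_i$. The samples $W$ and $-W$ satisfy (2.1) and (A1), with $\theta=g$ and $\theta=-g$.

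By Markov's inequality, with probability at least $1/2$ the vector $W$ has at most $2k$ nonzero entries. On this event, split them into two groups of size at most $k$. The vector that equals $W$ on the first group and $-W$ elsewhere can be reached from either sample by $k$ replacements. An estimate computed from it misses one of the targets $\pm z$ by at least $z$. So under one of the two models the error is at least $z$ with probability at least $1/4$. □

**5.3. Unknown region of homogeneity. Spatial adaptivity.** Suppose that the model holds only in an unknown region around $x$. Fix balls $U_1\subset\dots\subset U_J$ centered at $x$ and integers $k_j\ge1$. Let $\omega_j$ and $\widehat\vartheta_j$ be the modulus and the estimate for the observations in $U_j$, with $k=k_j$. Put $z_j=C_0A\,\omega_j(72Nk_j)$ and $I_j=[\widehat\vartheta_j-z_j,\widehat\vartheta_j+z_j]$, with $I_j=\mathbb R$ if $z_j=\infty$.

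Let $\widetilde\vartheta$ be a point of the last nonempty intersection $I_1\cap\dots\cap I_j$. This is the rule of Goldenshluger and Nemirovski (1997), a relative of the control step of PS2003.

**Corollary 5.5.** *Let $\theta$ satisfy (A2) and the errors satisfy (A1). Suppose that, for every $j$ up to an unknown $j^*$, equation (2.1) fails for at most $k_j$ observations in $U_j$. Then, with probability at least $1-\sum_{j\le j^*}e^{-2k_j}$,*

$$|\widetilde\vartheta-\vartheta|\le2C_0A\min_{j\le j^*}\omega_j(72Nk_j).$$

*Proof.* By Theorem 5.3, with the stated probability $\vartheta\in I_j$ for all $j\le j^*$. Then $\widetilde\vartheta$ lies in these intervals too. □

The exceptional observations may form a set of any shape, and the data outside $U_{j^*}$ are arbitrary.

**5.4. Smoother coefficients.** The proofs of Theorems 5.2–5.4 and Corollary 5.5 use only Theorem 5.1, the symmetry of $\Theta$ and the positivity of $\omega$. They therefore extend to higher smoothness, with constants that depend on the dimension.

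**Theorem 5.6.** *Replace (A2) by the condition that $\Theta$ is a ball of positive radius centered at zero in $C^{s-1,1}(\mathbb R^d,\mathbb R^p)$, for an integer $s\ge1$. Then Theorems 5.1–5.4 and Corollary 5.5 hold with $N$ and $A$ depending only on $p$, $d$ and $s$.*

*Proof.* Theorem 3(B) of Fefferman, Israel and Luli (2016) gives $k^\#$ and $C^\#\ge1$, depending only on $p,d,s$, with the following property. Let closed convex sets $F(y)\subset\mathbb R^p$, $y\in\mathbb R^d$, be given. Suppose that on any $k^\#$ or fewer points the constraints $g(y)\in F(y)$ are met by a function of norm at most one. Then all of them are met by a function of norm at most $C^\#$.

Let $F(y)$ impose the tolerances of the observations at $y$, and at $x$ impose also $u^\top v\ge z$, where $z>C^\#\gamma(t)$. No function in $C^\#\Theta$ meets all these constraints. Hence the observations at some $k^\#$ locations already force $u^\top g(x)<z$ for $g\in\Theta$. Let $z$ decrease to $C^\#\gamma(t)$ and apply (5.1) to these observations.

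At each location, a basic solution of a linear program has at most $p$ nonzero coefficients, keeps $\sum a_i\Psi_i$, and does not increase $\sum t_i|a_i|$. This gives Theorem 5.1 with $N=pk^\#$ and $A=C^\#$. □

## 6. Summary and Outlook

Under (A2), design adaptation in a model with $p$ varying coefficients is achieved by weighting estimates based on $2^p-1$ observations. Neither this number nor the constants depend on the space of the index variable. The same construction handles leverage, errors with two moments, and observations from other regions.

Several questions remain. Our dimension free result does not cover mixtures of Lipschitz and rougher coefficients, because the constant in Lemma 7.2 grows as the largest exponent approaches one. The smoothness class is taken as known. On irregular designs, the factor in front of $k$ in Theorem 5.4 can change the modulus substantially. Finally, we do not know whether the accuracy of (3.2) can be reached in time polynomial in both $n$ and $k$.

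## 7. Appendix

**7.1. Proof of Theorem 5.3 for $k\ge1$.** Stability under deletion is the resilience idea of Steinhardt, Charikar and Valiant (2018). The truncation follows the pattern of Lugosi and Mendelson (2021).

Put $\tau=2r/\sqrt K$, so that $\sigma\|\mu\|_2\le\tau$ and $\tau\sqrt{Nk}\le r$. Define

$$\mu_i^O=E_\pi\big[a_i\,\mathbf 1(a\text{ vanishes on }O)\big].$$

Then $|\mu_i^O|\le\mu_i$, and $\mu_i^O=0$ for $i\in O$.

*Truncation.* Let $\bar\varepsilon_i=\varepsilon_i\mathbf 1(\mu_i|\varepsilon_i|\le\tau/\sqrt k)$. By Chebyshev's inequality, the expected number of truncated errors is at most $k$. By independence, their number exceeds $5k$ with probability at most $e^{(e-1)k-5k}\le e^{-3k}$. Since $E\varepsilon_i=0$,

$$\sum_i\mu_i|E\bar\varepsilon_i|\le\frac{\sqrt k}{\tau}\sum_i\mu_i^2\sigma^2\le\tau\sqrt k\le r .$$

We must bound

$$Z=\max_{|O|\le12k}\Big|\sum_i\mu_i^O(\bar\varepsilon_i-E\bar\varepsilon_i)\Big|.$$

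*The mean of $Z$.* Symmetrization gives $EZ\le2E\max_O|\sum_i\mu_i^O\bar\varepsilon_i\xi_i|$, with independent random signs $\xi_i$. Condition on the errors and put

$$V=\sum_j\mu_j^2\bar\varepsilon_j^2,\qquad v_i=\sum_j\mu_j\bar\varepsilon_j^2\,E_\pi\big[|a_j|\mathbf 1(a_i\ne0)\big].$$

Each $a$ has at most $N$ nonzero entries, so $\sum_iv_i\le NV$. Number the observations in decreasing order of $v_i$. Then $v_i\le NV/i$.

For $O\subset O'$, the difference $|\mu_j^O-\mu_j^{O'}|$ is at most $\mu_j$. It is also at most $\sum_{i\in O'\setminus O}E_\pi[|a_j|\mathbf 1(a_i\ne0)]$. Multiplying these bounds gives

$$\sum_j(\mu_j^O-\mu_j^{O'})^2\bar\varepsilon_j^2\le\sum_{i\in O'\setminus O}v_i. \tag{7.1}$$

We chain along the sets $O_l=O\cap[1,12k\cdot2^l]$, $l\ge0$. There are at most $(e2^l)^{12k}$ choices of $O_l$, and $O_l$ determines $O_{l-1}$. The sum for $O_0$ has conditional variance at most $V$. By (7.1), the increment from $O_{l-1}$ to $O_l$ has conditional variance at most $2^{1-l}NV$. The maximal inequality for Rademacher sums yields

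$$EZ\le C\,E\sqrt{NV}\,\sum_{l\ge0}2^{-l/2}\sqrt{k(l+1)}\le C'\tau\sqrt{Nk}\le C'r,$$

with absolute constants.

*Concentration.* We use Talagrand's inequality in the form of Klein and Rio (2005). Let $Z$ be a maximum of sums of centered functions of independent variables. If each summand is bounded in modulus by $B$ and each sum has variance at most $v$, then

$$P(Z\ge EZ+z)\le\exp\Big(-\frac{z^2}{2v+4B\,EZ+3Bz}\Big).$$

Here $v=\tau^2\le r^2/k$ and $B=2\tau/\sqrt k\le2r/k$. So $Z\le C''r$ with probability at least $1-e^{-3k}$.

*Conclusion.* Both good events hold with probability at least $1-2e^{-3k}\ge1-e^{-2k}$. Let $O^*$ contain the replaced and the truncated indices, so that $|O^*|\le6k$. For $O\supset O^*$ with $|O|\le12k$, the statistic $T_O$ uses only unreplaced responses with $\varepsilon_i=\bar\varepsilon_i$. Hence

$$|T_O-\vartheta|\le r+2(r+Z)\le C_0r .$$

Taking $O=O^*$ in (3.2) bounds $\widehat\vartheta$ from above. Taking $O'=O^*$ bounds it from below. □

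**7.2. Sparse flows on a tree.** Consider a finite rooted tree. Write $Q'\le Q$ if $Q'$ is $Q$ or one of its descendants. Each node carries a Euclidean norm $|\cdot|_Q$ on $\mathbb R^q$, with

$$2|\varphi|_{Q'}\le|\varphi|_Q\le\lambda|\varphi|_{Q'}\qquad\text{whenever }Q'\text{ is a child of }Q.$$

Each leaf $i$ carries a vector $\Psi_i$ and a finite number $t_i\ge0$. For coefficients $a$ on the leaves, define the flow and the cost at $Q$ by

$$\varphi_Q(a)=\sum_{i\le Q}a_i\Psi_i,\qquad c_Q(a)=\sum_{i\le Q}t_i|a_i|+\sum_{Q'\le Q}|\varphi_{Q'}(a)|_{Q'} .$$

Let $[\varphi]_Q$ be the infimum of $c_Q(a)$ subject to $\varphi_Q(a)=\varphi$. Let $[\varphi]_{Q,l}$ be the same infimum over $a$ with at most $l$ nonzero entries.

**Lemma 7.1.** *There are $l$ and $C$, depending only on $q$ and $\lambda$, such that for all $Q$ and $\varphi$,*

$$[\varphi]_{Q,l}\le C[\varphi]_Q. \tag{7.2}$$

The induction below, on the number of well determined directions, is in the spirit of Fefferman (2005) and Carruth et al. (2020).

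*Proof.* Clearly $|\varphi|_Q\le[\varphi]_Q$ and $[\varphi+\psi]_{Q,2l}\le[\varphi]_{Q,l}+[\psi]_{Q,l}$. The norms grow geometrically along a path, so

$$[\varphi]_{Q,l}\le[\varphi]_{Q',l}+2|\varphi|_Q\qquad(Q'\le Q), \tag{7.3}$$

and likewise without $l$. We also use the existence of basic optimal solutions of linear programs:

**(B)** If $\varphi=\sum_j\varphi_j$ in $\mathbb R^q$ and $c_j\ge0$, there are $\kappa_j\ge0$, at most $q$ of them nonzero, with $\varphi=\sum_j\kappa_j\varphi_j$ and $\sum_j\kappa_jc_j\le\sum_jc_j$.

Call $Q$ *$(\nu,M)$-full* if $[\varphi]_Q\le M|\varphi|_Q$ on some subspace of dimension $\nu$. We show by induction that, for each $\nu$, there are $M,C,l\ge1$ such that (7.2) holds at all nodes that are not $(\nu,M)$-full. For $\nu=0$ there are no such nodes. For $\nu=q+1$ this is the lemma.

Assume the claim for $\nu$, with constants $M,C,l$. Call a node *simple* if it is a leaf or is not $(\nu,M)$-full. Then (7.2) holds at simple nodes. Let $Q_0$ be a node that is not $(\nu+1,M')$-full, with $M'$ to be chosen. We may suppose that $Q_0$ is not simple. Let $\mathcal G$ consist of the nodes $Q\le Q_0$ whose path to $Q_0$ contains no simple node. Let $\mathcal S$ consist of the simple children of nodes in $\mathcal G$.

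*Step 1: subspaces with sparse representations.* For $Q\in\mathcal G$, choose $Q^*\le Q$ in $\mathcal G$ all of whose children are simple. Applying (B) to the flows from these children gives $[\varphi]_{Q^*,ql}\le C[\varphi]_{Q^*}$. Let $U_Q$ be a subspace showing that $Q^*$ is $(\nu,M)$-full. With $l'=ql$ and $C_*=CM+2$, inequality (7.3) gives

$$[\varphi]_{Q',l'}\le C_*|\varphi|_{Q'}\qquad(\varphi\in U_Q,\ Q\le Q'). \tag{7.4}$$

Write $|\cdot|$ for the norm at $Q_0$. Let $\Pi_Q$ be the orthogonal projection onto $U_Q$ in this norm.

*Step 2: cheap flows are close to these subspaces.* Put $\eta=1/(4C_*(1+\lambda))$. We claim that, for a suitable $M'$,

$$|\varphi-\Pi_Q\varphi|\le\eta[\varphi]_Q\qquad(Q\in\mathcal G). \tag{7.5}$$

Let $[\varphi]_Q=1$ and $\psi=\varphi-\Pi_Q\varphi$. Since $|\Pi_Q\varphi|_Q\le1+|\psi|$, inequalities (7.3) and (7.4) give

$$[\psi]_{Q_0}\le1+C_*(1+|\psi|)+2|\psi| .$$

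If $|\psi|>\eta$, this is at most $M''|\psi|$, where $M''=(1+C_*)/\eta+C_*+2$. The vector $\psi$ is orthogonal to $U_Q$. By (7.4), the space $U_Q+\mathbb R\psi$ then makes $Q_0$ a $(\nu+1,2M'')$-full node. So (7.5) holds with $M'=2M''$.

*Step 3: decomposition of a flow.* Take any $a$, and write $\varphi_Q=\varphi_Q(a)$. Put $w_Q=\varphi_Q$ on $\mathcal S$. On $\mathcal G$ define, working upwards,

$$w_Q=\Pi_Q\sum_{Q'\text{ child of }Q}w_{Q'} .$$

For each child $Q'$ of $Q\in\mathcal G$ put $\psi_{Q'}=w_{Q'}-\Pi_Qw_{Q'}$. With all sums restricted to $\mathcal G\cup\mathcal S$, we have

$$\varphi_Q=w_Q+\sum_{Q'<Q}\psi_{Q'} . \tag{7.6}$$

Let $d_Q=[w_Q]_{Q,l'}$. On $\mathcal S$ this is at most $Cc_Q(a)$, and on $\mathcal G$ it is at most $C_*|w_Q|_Q$. For a child $Q'$ of $Q$ we have $[w_{Q'}]_{Q,l'}\le(1+\lambda)d_{Q'}$. Thus (7.5) gives $|\psi_{Q'}|\le d_{Q'}/(4C_*)$. Using (7.6) and summing the geometric series over ancestors,

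$$\sum_Qd_Q\le C_*c_{Q_0}(a)+2C_*\sum_{Q'}|\psi_{Q'}|\le C_*c_{Q_0}(a)+\tfrac12\sum_Qd_Q .$$

Therefore $\sum_Qd_Q\le2C_*c_{Q_0}(a)$. Moreover, by (7.3) and (7.4),

$$[\psi_{Q'}]_{Q_0,2l'}\le[w_{Q'}]_{Q,l'}+C_*\big(|w_{Q'}|_Q+|\psi_{Q'}|\big)+2|\psi_{Q'}|\le C'd_{Q'} .$$

Applying (B) to (7.6) at $Q_0$ gives $[\varphi_{Q_0}]_{Q_0,2ql'}\le C''c_{Q_0}(a)$. This completes the induction. □

**7.3. A Hölder selection.** Let $\{0,\dots,n\}$ be a metric space. Let $L_1,\dots,L_q>0$ and $s_1,\dots,s_q\in[\alpha,\beta]\subset(0,1)$. Put $\lambda=2^{1/\alpha}$, $\delta_j=\lambda^j$ and

$$|v|_j^2=\sum_{m=1}^q\frac{v_m^2}{L_m^2\delta_j^{2s_m}},\qquad\text{so that}\qquad2|v|_{j+1}\le|v|_j\le\lambda^\beta|v|_{j+1} .$$

Write $B_j$ and $\operatorname{dist}_j$ for the unit ball and the distance in this norm. Choose integers $j_0<J$ such that $\delta_{j_0+1}$ is at most the smallest positive distance and $\delta_J$ is at least the diameter. Given closed convex sets $\Gamma_{j_0}(y)\subset\mathbb R^q$ containing zero, define

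$$\Gamma_j(y)=\bigcap_{z:\,\rho(y,z)\le\delta_j}\big(\Gamma_{j-1}(z)+B_j\big),\qquad j_0<j\le J. \tag{7.7}$$

**Lemma 7.2.** *For every $v\in\Gamma_J(0)$ there is a function $g$ such that, for all $y,y'$ and $m$,*

$$g(y)\in\Gamma_{j_0}(y),\qquad|g(y)-v|_J\le C,\qquad|g_m(y)-g_m(y')|\le CL_m\rho(y,y')^{s_m} .$$

*The constant depends only on $q,\alpha,\beta$.*

*Proof.* We first construct a smooth substitute for projection. For a point $c$ of a $q$-dimensional Euclidean space and a convex function $F\ge0$, let $G(c,F)$ be the mean of the density proportional to

$$\exp\big(-|w-c|^2/2-\Lambda F(w)\big).$$

The derivative of $G$ in $c$ is the covariance of this density. By the inequality of Brascamp and Lieb (1976), this covariance is at most the identity. So $G$ is $1$-Lipschitz in $c$.

Suppose that $F$ is $1$-Lipschitz and that $F(w_0)\le1$ for some $w_0$ with $|w_0-c|\le2\lambda$. The ball of radius $1/4$ around $w_0$ shows that the normalizing integral is at least $e^{-5\Lambda/4}/C$. The set $\{F>3/2\}$ therefore contributes at most $Ce^{-\Lambda/4}$ to the mean of $F$. Fix $\Lambda$ so that this is at most $1/2$. Jensen's inequality and the bound on the normalizing integral give

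$$F(G(c,F))\le2,\qquad|G(c,F)-c|\le C_1. \tag{7.8}$$

We now construct $f_J,f_{J-1},\dots,f_{j_0+1}$ such that, for a constant $H$,

$$\operatorname{dist}_j\big(f_j(y),\Gamma_{j-1}(y)\big)\le2,\qquad|f_j(y)-f_j(y')|_j\le H\rho(y,y')/\delta_j. \tag{7.9}$$

Start with $f_J\equiv v$. Given $f_{j+1}$, work in the norm $|\cdot|_j$ and put

$$F_y(w)=\max_z\Big(1-\frac{\rho(y,z)}{\delta_j}\Big)_+\operatorname{dist}_j\big(w,\Gamma_{j-1}(z)\big),\qquad f_j(y)=G\big(f_{j+1}(y),F_y\big).$$

The function $F_y$ is convex and $1$-Lipschitz. It is at most one on $\Gamma_j(y)$, which comes within $2\lambda$ of $f_{j+1}(y)$. So (7.8) applies, and the term $z=y$ gives the first part of (7.9).

For the second part, let $c=f_{j+1}(y)$, $c'=f_{j+1}(y')$ and $\rho=\rho(y,y')$. By induction, $|c-c'|_j\le\lambda^{\beta-1}H\rho/\delta_j$. Choose $\eta>0$ with $\kappa=(1+\eta)\lambda^{\beta-1}<1$. If $|c-c'|_j\ge2C_1/\eta$, then (7.8) gives

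$$|f_j(y)-f_j(y')|_j\le(1+\eta)|c-c'|_j .$$

Otherwise, every $z$ within $\delta_j$ of $y$ or $y'$ satisfies $\operatorname{dist}_j(w,\Gamma_{j-1}(z))\le|w-c|_j+C$. Thus

$$0\le F_y(w),F_{y'}(w)\le|w-c|_j+C,\qquad|F_y(w)-F_{y'}(w)|\le\frac{\rho}{\delta_j}\big(|w-c|_j+C\big).$$

Write $G(c,F_y)-c$ and $G(c,F_{y'})-c$ as ratios of Gaussian integrals. The numerators are bounded and the denominators are bounded below. Both change by at most $C\rho/\delta_j$ from one ratio to the other. Since $G$ is $1$-Lipschitz in its first argument,

$$|f_j(y)-f_j(y')|_j\le|c-c'|_j+C_2\rho/\delta_j,$$

where $C_2$ does not depend on $H$. In both cases (7.9) follows with $H=C_2/(1-\kappa)$.

Finally, let $g(y)$ be the point of $\Gamma_{j_0}(y)$ nearest to $f_{j_0+1}(y)$ in $|\cdot|_{j_0+1}$. Summing the increments bounded in (7.8) gives $|g(y)-f_j(y)|_j\le C$ for every $j$, including $J$. For $y\ne y'$ choose $j$ with $\delta_j\le\rho(y,y')<\delta_{j+1}$. Then $|g(y)-g(y')|_j\le2C+H\lambda$, which gives the Hölder bounds. □

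**7.4. Proof of Theorem 5.1.** Discard the observations with $t_i=\infty$ or $\Psi_i=0$. Write $\gamma=\gamma(t)$, and let $\gamma_S$ be the same supremum with only the constraints $i\in S$. By (5.1), we must prove

$$\min_{|S|\le N}\gamma_S\le A\gamma. \tag{7.10}$$

Put $X_0=x$. We may assume that $X_0,\dots,X_n$ are distinct and that all $L_m$ and $t_i$ are positive. To see this, add $\epsilon$ to each $L_m$, to each $t_i$, and to the distance between any two different indices. This can only increase $\gamma_S$. For the optimal $a$ in (5.1), the perturbed cost tends to $\gamma$ as $\epsilon\to0$. Indeed, by Kantorovich duality $b(a)$ is a sum of transport costs, and these are continuous in the $L_m$ and the distances.

*Case 1: all $s_m=1$.* We use the following theorem of Shvartsman (2001). Let each point of a metric space carry an affine subspace of $\mathbb R^p$ of dimension at most $p-1$. If every set of at most $2^p$ points has a $1$-Lipschitz selection, then the whole space has a $C(p)$-Lipschitz selection.

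Rescale the coordinates so that $L_m=1$. Attach a new point $X_i'$ to $X_i$ by an edge of length $t_i/\|\Psi_i\|_2$. Assign $\Psi_i^\perp$ to $X_i'$ and $\{v:u^\top v=z\}$ to $x$, where $0<z<\min_{|S|\le N}\gamma_S$.

Consider at most $2^p$ of the points $x,X_1',\dots,X_n'$. If $x$ is absent, zero is a selection. Otherwise, take $g$ admissible for the corresponding $\gamma_S$ with $u^\top g(x)=z$, and project each $g(X_i)$ onto $\Psi_i^\perp$. This selection is $\sqrt p$-Lipschitz.

So a global $C$-Lipschitz selection exists. Extend it coordinatewise to the points $X_i$. After division by a constant it is admissible for $\gamma$. Hence $z\le A\gamma$, which proves (7.10).

*Case 2: all $s_m<1$. A bounded number of observations suffices.* Let $\alpha=\min s_m$ and $q=p+1$. Add a last coordinate with exponent $\alpha$ and Hölder constant $\zeta>0$. Extend each $\Psi_i$ by a zero. At $X_0$ put $\Psi_0=(u^\top,-1)^\top$ and $t_0=0$. Define the sets (7.7) starting from

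$$\Gamma_{j_0}(i)=\{v:|\Psi_i^\top v|\le t_i\},\qquad i=0,\dots,n.$$

Let $e$ be the last unit vector. For $v\in\Gamma_J(0)$, take $g$ from Lemma 7.2. Its first $p$ coordinates, divided by a constant, are admissible for $\gamma$. By the constraint at $X_0$, we get $g_q(0)\le C\gamma$. Therefore

$$\sup_{v\in\Gamma_J(0)}e^\top v\le C(\gamma+\zeta\delta_J^\alpha). \tag{7.11}$$

Unfold (7.7) into a tree with root $(J,0)$. A node labeled $(j,y)$, $j>j_0$, has one child $(j-1,z)$ for each $z$ with $\rho(y,z)\le\delta_j$. Give a node of level $j$ the norm dual to $|\cdot|_{j+1}$. A leaf $(j_0,i)$ carries $\Psi_i$ and $t_i$. The hypotheses of Section 7.2 hold.

The sets intersected in (7.7) contain zero in their interiors. So the support function of their intersection is the infimal convolution of their support functions. By induction over the levels, $[e]_{\rm root}$ equals the left side of (7.11) plus $|e|_{\rm root}=2\zeta\delta_J^\alpha$. Lemma 7.1 now gives coefficients $a$ on at most $N_0$ leaves, with root flow $e$ and cost at most $C(\gamma+\zeta\delta_J^\alpha)$. Here $N_0$ depends only on $p$ and $\alpha$.

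Let $S$ be the set of indices $i\ge1$ carried by these leaves. Take $g$ admissible for $\gamma_S$ and append the constant coordinate $u^\top g(x)$. Write $y_Q$ for the point labeling $Q$ and $Q^+$ for the parent of $Q$. Telescoping gives

$$e^\top g(x)=\sum_{\text{leaves }i}a_i\Psi_i^\top g(y_i)+\sum_{Q\ne\rm root}\varphi_Q(a)^\top\big(g(y_{Q^+})-g(y_Q)\big)\le\sqrt p\;c_{\rm root}(a).$$

Letting $\zeta\to0$, we obtain $\min_{|S|\le N_0}\gamma_S\le C\gamma$.

*Reduction from $N_0$ to $N$.* This step is a dual form of an argument of Shvartsman (2008) and Bierstone and Milman (2007).

Every metric space of $l$ points has a spanning tree with two properties. Some vertex has degree at least $\log_2l$, and every edge on the path from $y$ to $z$ has length at most $l\rho(y,z)$. To construct it, split the space into two parts whose distance is at least the diameter divided by $l$. Removing the longest edge of a minimal spanning tree does this. Construct trees on both parts recursively, and join a vertex of largest degree in the larger part to any vertex of the other.

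Let $a$ have finite bias and support $S$, with $N<|S|\le N_0$. Build such a tree on the $l=|S|+1>2^p$ points indexed by $S\cup\{0\}$, and root it at $0$. Let $i^+$ be the parent of $i$, and let $\varphi_i$ be the sum of $a_j\Psi_j$ over the subtree of $i$. Put

$$b_T(a)=\sum_{i\in S}\sum_{m=1}^pL_m\,\rho(X_i,X_{i^+})^{s_m}|\varphi_{i,m}| .$$

This is the worst bias over functions that satisfy the Hölder bounds on the edges only. On these $l$ points, such functions satisfy all the Hölder bounds with an extra factor $l^2$. Hence $b(a)\le b_T(a)\le l^2b(a)$.

Some vertex has degree at least $p+1$. If it is the root, then $u$ is the sum of at least $p+1$ flows from its children. If it is $i\ne0$, then $\varphi_i$ is the sum of $a_i\Psi_i$ and at least $p$ such flows. In either case, rescale these terms, together with the coefficients that produce them, by nonnegative factors that preserve their sum. The cost $b_T(a)+\sum t_j|a_j|$ is affine in the factors, with nonnegative slopes. By (B), one factor can be made zero without increasing it.

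Thus the support shrinks while $b(a)+\sum t_j|a_j|$ grows by a factor of at most $(N_0+1)^2$. After at most $N_0$ repetitions, the support has at most $N$ elements. This proves (7.10). □
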